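\documentclass[a4paper,leqno,10pt]{amsart}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\Om{\Omega}
\def\la{\lambda}
\def\e{\varepsilon}
\def\R{\mathbb R}

\title[Optimal shapes in the torsion--eigenvalue diagram]{The optimal shapes in the Blaschke-Santal\'o diagram for torsion and first Dirichlet eigenvalue of planar convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the planar convex sets which minimize or maximize the torsional rigidity when the area and the first Dirichlet eigenvalue are prescribed. Lucardesi and Zucco conjectured that the minimizers are polygons and that the maximizers are $C^{1,1}$. We prove the first statement for every eigenvalue above that of the disk, and we disprove the second. For large eigenvalues, every maximizer is bounded by two segments and two arcs, and its regularity is exactly $C^{1,1/2}$.
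\end{abstract}
\maketitle

\section{Introduction}

A Blaschke-Santal\'o diagram records the values that two shape functionals can take simultaneously. Its boundary gives the optimal inequalities between them, and the shapes on the boundary are the equality cases. This paper describes these shapes for the first Dirichlet eigenvalue and the torsional rigidity.

By a \emph{convex set} we mean a nonempty bounded open convex $\Om\subset\R^2$. Let $\la=\la_1(\Om)$ be its first Dirichlet eigenvalue and $\varphi>0$ the eigenfunction with $\int\varphi^2=1$. Let $w\in H^1_0(\Om)$ solve $-\Delta w=1$, and let $T=T(\Om)=\int w$ be the torsional rigidity. We write $j$ for the first zero of the Bessel function $J_0$. For $x\ge\pi j^2$, let $L^+(x)$ and $L^-(x)$ be the maximum and the minimum of
$$
\{T(\Om)^{-1}\ :\ \Om\text{ convex},\ |\Om|=1,\ \la_1(\Om)=x\}.
$$
The graphs $\Gamma^\pm$ of $L^\pm$ bound the diagram studied by Lucardesi and Zucco \cite{LZ}. They start from a common vertex, which corresponds to the disk. The first open problem of \cite{LZ} asks for the optimal shapes. It comes with the conjecture that they are polygons on $\Gamma^+$ and of class $C^{1,1}$ on $\Gamma^-$. We show that the first half is true and the second half is false.

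\begin{theorem}[The upper boundary]\label{thm+}\
\begin{itemize}
\item[1.] \emph{(Shapes).} For every $x>\pi j^2$, every optimal set for $L^+(x)$ is a polygon.
\item[2.] \emph{(Boundary).} The function $L^+(x)/x^2$ is strictly decreasing.
\item[3.] \emph{(Products).} For $1/2<\alpha<1$, every minimizer of $\la_1T^\alpha$ among convex sets of unit area is a polygon.
\end{itemize}
\end{theorem}

\begin{theorem}[The lower boundary]\label{thm-}
There exists $x_*$ such that the following holds for $x\ge x_*$ and every optimal set $\Om$ for $L^-(x)$.
\begin{itemize}
\item[1.] \emph{(Shapes).} $\partial\Om$ consists of exactly two closed segments and two open $C^\infty$ arcs of positive curvature.
\item[2.] \emph{(Regularity).} $\partial\Om$ is of class $C^{1,1/2}$. Near each of the four junctions it is not of class $C^{1,\gamma}$ for any $\gamma>1/2$.
\item[3.] \emph{(Weak constraint).} The value $L^-(x)$ does not change if $|\Om|=1$ is replaced by $|\Om|\le1$.
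\end{itemize}
\end{theorem}

We use the Faber-Krahn, Kohler-Jobin \cite{KJ}, Saint-Venant and Payne-Rayner \cite{PR} ratios
$$
F=\frac{\la|\Om|}{\pi j^2},\qquad K=\frac{8T\la^2}{\pi j^4},\qquad S=\frac{|\Om|^2}{8\pi T}=\frac{F^2}{K},\qquad R=\frac{\la}{4\pi}\Big(\int\varphi\Big)^2 .
$$
They are scale invariant, at least $1$, and equal to $1$ on disks. The proof of Theorem \ref{thm+} needs the following strengthening of the Kohler-Jobin inequality.

\begin{theorem}\label{thmKR}
Let $\delta_0:=(2J_1(j)/j)^2=0.1864\ldots$ Every bounded connected open subset of $\R^2$ satisfies
$$
1-\frac1K\ge(1-\delta_0)\Big(1-\frac1R\Big).
$$
\end{theorem}

The products $\la_1T^\alpha$ were studied in \cite{BBP}, where the minimizers in statement 3 of Theorem \ref{thm+} are shown to exist. Later work on this pair of functionals includes the reverse Kohler-Jobin inequality \cite{BLNP} and the sharp bounds on $\la_1T/|\Om|$ for convex sets \cite{D}. Villone \cite[Corollary 3.2]{V} recently compared the two deficits of Theorem \ref{thmKR} in every dimension. In the plane his result reads $K-1\ge2\delta_0(1-1/R)$, and this constant is too small for our argument.

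The idea of obtaining polygons from second order conditions is taken from Lamboley and Novruzi \cite{LN}. The closest result is due to Lamboley, Novruzi and Pierre \cite{LNP}, who maximize either $\la_1$ or a Dirichlet energy. In our problem $T$ and $\la_1$ contribute to the second derivative at the same order and may do so with opposite signs. We show that the outcome is decided by the Lagrange multiplier of the area. The global part of the proof is to show that this multiplier vanishes nowhere on $\Gamma^+$ away from the vertex.

As for regularity, $C^{1,1}$ is known when the leading term is the perimeter \cite{LP}. The exponent $1/2$ was found by Lamboley \cite{L}, by conformal mapping, for the convex minimizer of $\la_2$ under an assumption on the structure of its boundary. Here we prove the corresponding structure, using $P$-functions in the spirit of Payne and Philippin (see \cite{Sp}).

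Section \ref{sec-prel} collects the tools. Theorems \ref{thmKR} and \ref{thm+} are proved in Section \ref{sec+}, and Theorem \ref{thm-} in Section \ref{sec-}. Section \ref{sec-open} lists what remains open. Two computations are postponed to the Appendix.

\section{Preliminaries}\label{sec-prel}

Points of the plane are denoted by $z=(z_1,z_2)$, the outer normal by $\nu$, and $u_i=\partial_iu$. Boundary integrals are with respect to arc length. Extreme points are those of $\overline\Om$.

\subsection{Boundary behavior}
Let $\Om$ be convex and $u\in\{w,\varphi\}$. Then $u$ is Lipschitz, belongs to $H^2(\Om)$ \cite{Gr}, and is log-concave \cite{ML,BL}. On $\partial\Om$ we write $\nabla w=-p\nu$ and $\nabla\varphi=-q\nu$. Since harmonic measure is equivalent to arc length, $p>0$ a.e. Barriers in supporting half-planes and interior estimates give
\begin{equation}\label{grad}
\sup_{\Om\cap B_r(z)}|\nabla u|\le C\sup_{\Om\cap B_{2r}(z)}\big(u/r+r|\Delta u|\big),
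\end{equation}
with $C$ absolute. Together with a barrier in a sector, this shows that $\nabla u\to0$ at every corner.

Let $\Psi_0$ map the unit disk conformally onto $\Om$, and put $\Psi(\omega)=\Psi_0(e^{i\omega})$ for $\operatorname{Im}\omega>0$. We refer to \cite{Po} for conformal maps. The Herglotz representation of convex maps reads
\begin{equation}\label{U}
U(\omega):=\log|\Psi'(\omega)|=\mathrm{const}-\int_{\R/2\pi\mathbb Z}\log\Big|\sin\frac{\omega-\theta}2\Big|\,d\mathsf k(\theta),
\end{equation}
where $\pi\mathsf k$ is the pull-back of the curvature measure of $\partial\Om$. The support $E\subset\R$ of $\mathsf k$ corresponds to the extreme points, and its atoms to the corners. We call \emph{gaps} the components of $\R\setminus E$. Formula \eqref{U} extends $U$ to a lower semicontinuous function on $\mathbb C$. It is symmetric about $\R$, harmonic off $E$, and convex on the closure of each gap. The function $\tilde u=u\circ\Psi$ satisfies $\Delta\tilde u=e^{2U}(\Delta u)\circ\Psi$.

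\begin{lemma}\label{ratio}
Let $\bar z\in\partial\Om$ not be a corner, and let the inner normal at $\bar z$ be $e_2$. Then $\tilde w,\tilde\varphi$ are $C^1$ up to $\R$ near $\Psi^{-1}(\bar z)$. Moreover, there is $v\ge0$ such that
$$
w_2/w\to+\infty,\qquad\varphi_2/\varphi\to+\infty,\qquad\varphi_2/w_2\to v\qquad\text{as }z\to\bar z .
$$
In particular, $q/p$ has essential limit $v$ at $\bar z$.
\end{lemma}
\begin{proof}
Near the preimage of $\bar z$ the mass of $\mathsf k$ is less than $1/8$. Hence $e^{2U}\le C(\operatorname{Im}\omega)^{-1/4}\in L^3$, and $\tilde u\in W^{2,3}\subset C^1$ there. By Hopf's lemma, $\varphi/w$ has a limit $v$ at $\bar z$. The first two limits follow from log-concavity along vertical lines.

Let $\tau>v$. Then $\tau w-\varphi\ge0$ in some $\Om\cap B_{2r}(\bar z)$, so $Z=\tau w_2-\varphi_2$ has nonnegative trace on $\partial\Om\cap B_{2r}(\bar z)$. Both $Z$ and $\Delta Z$ are bounded. Thus there are $C_1,C_2$ such that, for every $y\in\Om\cap B_r(\bar z)$, the function $Z+C_1|z-y|^2+C_2w$ is superharmonic in $\Om\cap B_{2r}(\bar z)$ and nonnegative on its boundary. At $z=y$ this gives $Z\ge-C_2w$. Hence $\limsup\varphi_2/w_2\le\tau$. For $\tau<v$ we argue with $-Z$.
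\end{proof}

\subsection{Shape derivatives}
The values of $T$ and $\la_1$ on $(I+X)(\Om)$, and the pulled-back functions $w,\varphi$, depend smoothly on a small Lipschitz field $X$ \cite[Chapter 5]{HP}. Since $w,\varphi\in H^2$,
\begin{equation}\label{rellich}
\begin{aligned}
T'(X)&=\int_\Om(2w-|\nabla w|^2)\operatorname{div}X+2DX\nabla w\cdot\nabla w=\int_{\partial\Om}p^2X\cdot\nu,\\
-\la'(X)&=\int_\Om(\la\varphi^2-|\nabla\varphi|^2)\operatorname{div}X+2DX\nabla\varphi\cdot\nabla\varphi=\int_{\partial\Om}q^2X\cdot\nu .
\end{aligned}
\end{equation}
Fix an origin in $\Om$ and let $g$ be the gauge function, so that $\Om=\{g<1\}$. Let $\mathcal H$ be the convex cone of functions $h+cg$, with $h$ sublinear and $c\in\R$. For $h\in\mathcal H$ and small $t\ge0$, the set $\{g+th<1\}$ is convex. It is the image of $\Om$ under $z\mapsto zg/(g+th)$, whose initial velocity is $X=-zh/g$.

Let $D(h)\in\R^2$ be the derivative of $(\log K,\log F)$ along this path. By scaling, $D(g)=0$. For $\mu=(\mu_0,\mu_1)$ we have
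\begin{equation}\label{G}
(\mu_0,-\mu_1)\cdot D(h)=-\int_{\partial\Om}G_\mu\,h\,z\cdot\nu,\qquad
G_\mu:=\frac{\mu_0}{T}p^2-\frac{2\mu_0-\mu_1}{\la}q^2-\frac{\mu_1}{|\Om|}.
\end{equation}
For fixed sublinear $h$, the vector $D(h)$ is continuous under Hausdorff convergence of $\Om$. Indeed, in the volume integrals of \eqref{rellich}, $w$ and $\varphi$ converge in $H^1(\R^2)$, while $\nabla g$ converges boundedly a.e.

The next result is proved in the Appendix.

\begin{proposition}\label{second}
Let $\bar z$ and $v$ be as in Lemma \ref{ratio}, and let $\e>0$. There exist $r>0$ and a subspace of finite codimension of the Lipschitz functions supported in $B_r(\bar z)$ with the following property. If $\xi$ is in this subspace and $\xi\not\equiv0$ on $\partial\Om$, then $\Om_t=(I+t\xi e_2)(\Om)$ satisfies
$$
|\Om_t|=|\Om|,\qquad T(\Om_t)=T-t^2Q_w+o(t^2),\qquad\la_1(\Om_t)=\la+t^2Q_\varphi+o(t^2),
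$$
where $Q_w>0$ and $|Q_\varphi-v^2Q_w|\le\e Q_w$.
\end{proposition}

\section{The upper boundary $\Gamma^+$}\label{sec+}

\subsection{The Kohler-Jobin and Payne-Rayner deficits}\label{sub-KR}

\begin{proof}[Proof of Theorem \ref{thmKR}]
In this proof we rescale so that $\la=4\pi$, and we normalize $\int\varphi=1$. The disk with this eigenvalue has area $\sigma:=j^2/4$.

\emph{Step 1: level sets.} For $0\le t<\sup\varphi$ put
$$
m=|\{\varphi>t\}|,\qquad y=\frac1m,\qquad n=\int(\varphi-t)_+,\qquad M=\frac1m\int_{\{\varphi>t\}}\varphi .
$$
We take $n\in(0,1]$ as the variable, and primes denote $d/dn$. Then $t'=-y$ and $M=t+ny=\int_n^1y+ny$. Hence, for bounded $k$,
\begin{equation}\label{fub}
\int_0^1kM\,dn=\int_0^1\Big(nk+\int_0^nk\Big)y\,dn .
\end{equation}
The flux of $\nabla\varphi$ through $\{\varphi=t\}$ has size $4\pi mM$. Following Kohler-Jobin, we use $T\ge\int(2u-|\nabla u|^2)$ with $u=f(\varphi)$ and $df/dt=1/(4\pi M)$. We obtain
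\begin{equation}\label{KR}
K\ge\frac2{\sigma^2}\int_0^1\frac{dn}M,\qquad\frac1R=\int\varphi^2=2\int_0^1t\,dn=\int_0^1M\,dn .
\end{equation}
The isoperimetric and Cauchy-Schwarz inequalities give $-M\,dm/dt\ge1$ a.e. Since $y$ is monotone, it follows that
\begin{equation}\label{iso}
-y'\ge y^3/M\qquad\text{in the sense of distributions}.
\end{equation}

Let $t_0,y_0,M_0$ be these functions of $n$ for the disk, for which \eqref{KR} and \eqref{iso} are equalities. Put $s=1/y_0\in(0,\sigma]$. Then
\begin{equation}\label{disk}
\frac{dn}{ds}=sM_0,\qquad\frac{dt_0}{ds}=-M_0,\qquad\frac{d(sM_0)}{ds}=t_0,\qquad M_0=c\,\frac{J_1(2\sqrt s)}{\sqrt s},
\end{equation}
and $M_0=1/\sigma$, $t_0=0$ at $s=\sigma$. In particular $\delta_0c^2=\sigma^{-2}$. By the product formula for $J_1$,
$$
\beta(s):=-\frac{d\log M_0}{ds}=\sum_{i\ge1}\frac1{j_{1,i}^2/4-s}
$$
is positive and increasing on $[0,\sigma]$. Also $t_0=(1-s\beta)M_0$.

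\emph{Step 2: a weight.} The function $\Lambda:=M_0^2-(1-\delta_0)M_0t_0-\sigma^{-2}$ vanishes at $s=0$ and at $s=\sigma$, and
$$
\frac{d\Lambda}{ds}=M_0^2\big[1-\delta_0-(1+\delta_0)\beta-(1-\delta_0)s\beta^2\big].
$$
The bracket is decreasing, so $\Lambda\ge0$.

\emph{Step 3: linearization.} Put $Y=y_0-y$ and $Z=M_0-M$. The function $y^3/M$ is convex in $(y,M)$, so it lies above its tangent plane at $(y_0,M_0)$. Thus \eqref{iso} implies $(s^3Y)'\ge Z/M_0^2$. We multiply by $\Lambda$ and integrate by parts. There is no boundary term at $n=0$, since $y\le C/n$ and $s\le C\sqrt n$. With $k=t_0/M_0$ we get
\begin{equation}\label{dual}
-\int_0^1\Lambda's^3Y\ge\int_0^1Z-(1-\delta_0)\int_0^1kZ-\frac1{\sigma^2}\int_0^1\frac Z{M_0^2}.
\end{equation}
From \eqref{disk} we have $M_0'=-n/(s^3M_0)$ and $\int_0^nk=s^2M_0-n$. Therefore
$$
-s^3(M_0^2)'=2n,\qquad-s^3(M_0t_0)'=nk+\int_0^nk+n .
$$
Identity \eqref{fub} also holds for the pair $(Y,Z)$. So the left-hand side of \eqref{dual} equals $\int Z-(1-\delta_0)(\int kZ+\frac12\int Z)$. Hence
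$$
\frac2{\sigma^2}\int_0^1\frac Z{M_0^2}\ge(1-\delta_0)\int_0^1Z=(1-\delta_0)\Big(1-\frac1R\Big).
$$
Finally, $\int_0^1dn/M_0=\sigma^2/2$. By \eqref{KR} and Cauchy-Schwarz,
$$
\frac1K\le\frac2{\sigma^2}\int_0^1\frac M{M_0^2}=1-\frac2{\sigma^2}\int_0^1\frac Z{M_0^2}.
$$
The last two inequalities prove the theorem.
\end{proof}

Applying Cauchy-Schwarz directly to \eqref{KR}, we also get
\begin{equation}\label{easy}
R\le\frac{j^4}{32}K .
\end{equation}

\subsection{The optimal sets are not critical for $K$}

Call a convex set \emph{critical} if the first component of $D(h)$ is nonnegative for every $h\in\mathcal H$.

\begin{proposition}\label{crit}
A critical convex set satisfies $S\le R$, and consequently
\begin{equation}\label{bad}
\frac SK\le\frac{j^4}{32}\qquad\text{and}\qquad\frac1K\le\delta_0+\frac{1-\delta_0}S .
\end{equation}
\end{proposition}
\begin{proof}
We deform $\Om$ towards the level sets of $\varphi$. Fix a ball $\overline{B_\rho(0)}\subset\Om$. For small $\e$, the convex set $\{\varphi>\e\}$ contains this ball, so its gauge $g_\e$ is $\rho^{-1}$-Lipschitz. Put $h_\e=(g_\e-g)/\e\in\mathcal H$ and, on $\partial\Om$, $V_\e=h_\e\,z\cdot\nu>0$.

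For $z\in\partial\Om$ we have $\varphi(z/g_\e(z))=\e$. Since $\varphi$ is Lipschitz and $\nabla\varphi$ is absolutely continuous on a.e.\ ray, $1/V_\e\to q$ boundedly a.e. Moreover, $\varphi\le\e$ in the ball with center $z$ and radius $\rho\e h_\e(z)$. By \eqref{grad}, $qV_\e\le C$. Using \eqref{G} with $\mu=(1,0)$, and then dominated convergence,
$$
|\Om|^2=\Big(\int_{\partial\Om}p\Big)^2\le\int_{\partial\Om}p^2V_\e\int_{\partial\Om}\frac1{V_\e}\le\frac{2T}\la\int_{\partial\Om}q^2V_\e\int_{\partial\Om}\frac1{V_\e}\longrightarrow\frac{2T}\la\Big(\int_{\partial\Om}q\Big)^2 .
$$
The limit is $8\pi TR$, so $S\le R$. Now \eqref{bad} follows from \eqref{easy} and Theorem \ref{thmKR}.
\end{proof}

The following lemma is proved in the Appendix, with explicit sets.

\begin{lemma}\label{compare}
For every $F_0>1$ there is a convex set with $F=F_0$ which violates one of the inequalities \eqref{bad}.
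\end{lemma}

Fix $F_0=x/(\pi j^2)>1$ and consider the problem
\begin{equation}\label{relax}
\min\{K(\Om)\ :\ \Om\text{ convex},\ F(\Om)\ge F_0\}.
\end{equation}
We have $K\ge cF$ on convex sets \cite[Theorem 1.4]{BFNT}. So a solution exists, by the compactness result \cite[Lemma 2.1]{LZ}.

\begin{proposition}\label{noncrit}
No solution of \eqref{relax} is critical. Up to scaling, the solutions are exactly the optimal sets for $L^+(x)$.
\end{proposition}
\begin{proof}
Compare a solution with the set of Lemma \ref{compare}. Its $K$ is not larger, and its $S=F^2/K$ is not smaller. So it also violates \eqref{bad}, and it is not critical. Thus $K$ can be decreased by a small convex deformation, which forces $F=F_0$.
\end{proof}

\subsection{Polygons}

\begin{proof}[Proof of Theorem \ref{thm+}]
Let $\Om$ solve \eqref{relax}.

\emph{Step 1: multipliers.} Call \emph{multiplier} a nonzero $\mu\in[0,\infty)^2$ such that $(\mu_0,-\mu_1)\cdot D(h)\ge0$ for all $h\in\mathcal H$. The convex cone $D(\mathcal H)$ does not meet the quadrant $\mathcal Q=(-\infty,0)\times(0,\infty)$, so multipliers exist. By Proposition \ref{noncrit}, some $D(h)$ has negative first component. Hence all multipliers satisfy $\mu_0\le C\mu_1$, with $C=C(\Om)$. We normalize $\mu_1=1$.

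Suppose that $\Om$ is not a polygon. Then its extreme points accumulate at some $\bar z$. Near $\bar z$, the set $\Om$ is the epigraph of a convex function $f$. The measure $f''$ has infinite support in every neighborhood of $\bar z_1$.

\emph{Step 2: first order condition.} On a small interval around $\bar z_1$, replace $f$ by the maximum of two supporting lines at the endpoints. We obtain a strictly larger convex set, with gauge $\hat g$. The function $h=\hat g-g\in\mathcal H$ is nonpositive and nonzero, and on $\partial\Om$ it is supported near $\bar z$. By \eqref{G}, for every multiplier, $G_\mu\ge0$ on a set of positive length in every neighborhood of $\bar z$.

At a corner we would have $G_\mu\to-1/|\Om|$. So $\bar z$ is not a corner, and we may take $e_2$ to be its inner normal. Lemma \ref{ratio} gives
\begin{equation}\label{margin}
\frac{\mu_0}T-\frac{2\mu_0-1}\la v^2\ge\frac1{|\Om|\,\|\nabla w\|_\infty^2}\qquad\text{for every multiplier}.
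\end{equation}

\emph{Step 3: second order condition.} Consider functions $\xi(z_1)$ supported in a small interval around $\bar z_1$, with $\xi''=\varrho f''$ for some bounded $\varrho$. Only two moment conditions are imposed on $\varrho$, so these functions form an infinite dimensional space. Each $f+t\xi$ is convex for small $|t|$. After multiplying by a cut-off in $z_2$, we can therefore choose $\xi$ as in Proposition \ref{second} with $\Om_t$ convex.

The increment of $(\log K,\log F)$ along $\Om_t$ is $t^2\mathbf d+o(t^2)$, where
$$
\mathbf d=\big(-Q_w/T+2Q_\varphi/\la,\ Q_\varphi/\la\big).
$$
Since $\mu_0\le C$, for small $\e$ inequality \eqref{margin} yields
\begin{equation}\label{neg}
(\mu_0,-1)\cdot\mathbf d=-\frac{\mu_0}TQ_w+\frac{2\mu_0-1}\la Q_\varphi<0\qquad\text{for every multiplier}.
\end{equation}
Let $g_t$ be the gauge of $\Om_t$ and let $h$ be sublinear. By the continuity of $D(h)$, the increment along the convex sets $\{g_t+t^2h<1\}$ is $t^2(\mathbf d+D(h))+o(t^2)$. By minimality, the convex cone $(0,\infty)\mathbf d+D(\mathcal H)$ does not meet $\mathcal Q$. A separating line gives a multiplier with $(\mu_0,-1)\cdot\mathbf d\ge0$. This contradicts \eqref{neg} and proves statement 1.

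\emph{Step 4: the other statements.} All solutions of \eqref{relax} satisfy $F=F_0$. So the minimum, which is $8x^2/(\pi j^4L^+(x))$, is strictly increasing in $x$. This is statement 2.

A minimizer of $\la_1T^\alpha$ is optimal for $L^+$, and its eigenvalue minimizes $x/L^+(x)^\alpha$. By \cite[Theorem 1.1]{LZ}, the upper right derivative of $L^+$ at $x_0=\pi j^2$ is $16/j^2=2L^+(x_0)/x_0$. So $x_0$ is not a minimum point when $\alpha>1/2$, and statement 3 follows.
\end{proof}

\section{The lower boundary $\Gamma^-$}\label{sec-}

\subsection{Optimality conditions}

An optimal set for $L^-$ maximizes $K$ for fixed $F$. Hence $(1,0)$ is not interior to $D(\mathcal H)$. Otherwise we could find $h_\pm$ with $D(h_\pm)=(1,\pm\e)$. For small $t$, some gauge $g+t(sh_++(1-s)h_-)$ with $s\in[0,1]$ would then have the same $F$ and a larger $K$. By separation, there is $\mu\ne0$ with $\mu_0\ge0$ and
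\begin{equation}\label{opt}
\int_{\partial\Om}G_\mu\,h\,z\cdot\nu\ge0\qquad\text{for all }h\in\mathcal H .
\end{equation}
We call \emph{side} a maximal segment of $\partial\Om$.

\begin{lemma}\label{C1}
Suppose that \eqref{opt} holds with $G:=p^2-aq^2-b$ in place of $G_\mu$, where $a,b>0$. Then $\partial\Om$ is $C^1$, $U$ is continuous, and $w,\varphi\in C^1(\overline\Om)$. Moreover, $G=0$ at every extreme point, and $\int_\Sigma G\ell=0$ for every side $\Sigma$ and every affine function $\ell$.
\end{lemma}
\begin{proof}
\emph{Step 1: no corners.} An extreme point lies in arbitrarily small caps cut off by lines. Removing such a cap gives $h\ge0$ in \eqref{opt}. So every neighborhood of an extreme point contains a set of positive length where $G\ge0$. At a corner $G\to-b$. Hence there are no corners, and no isolated extreme points.

\emph{Step 2: moments.} View $g,h$ as functions of the polar angle $\vartheta$, and let $r=|z|$ on $\partial\Om$. The support of the measure $g''+g$ corresponds to the extreme points. If $h''+h=\varrho(g''+g)$ with $\varrho$ bounded, then $\pm h\in\mathcal H$, so $\int Gr^3h\,d\vartheta=0$.

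Taking $h=\cos$ and $h=\sin$, we can solve $\zeta''+\zeta=Gr^3$ with $\zeta$ periodic. Then $\int\zeta\varrho\,d(g''+g)=0$ for all bounded $\varrho$ orthogonal to $\cos$ and $\sin$ in $L^2(g''+g)$. After subtracting a combination of $\cos$ and $\sin$, we get $\zeta=0$ on the support of $g''+g$. This set is perfect. So $\zeta'=0$ on it, and $\zeta''=0$ a.e.\ on it. Thus $G=0$ at a.e.\ extreme point. Integrating against $\cos$ and $\sin$ on each complementary interval gives $\int_\Sigma G\ell=0$.

\emph{Step 3: continuity.} By Lemma \ref{ratio}, $H=|\nabla\tilde w|^2-a|\nabla\tilde\varphi|^2$ is continuous on $\R$. We have $G\circ\Psi=He^{-2U}-b$ a.e. By Step 1 and lower semicontinuity, $be^{2U}\le H$ on $E$. Hence
\begin{equation}\label{V}
V:=\tfrac12\log(H/b)
\end{equation}
is continuous near $E$, and $U\le V$ on $E$. By Step 2, $U=V$ a.e.\ on $E$.

Let $I$ be a short gap, and let $\eta$ be the oscillation of $V$ on $I$. The function $W=\sup_IV-U$ is concave and nonnegative on $I$. The condition $\int_\Sigma G=0$ reads $\int_Ie^{2V-U}=\int_Ie^U$. So the mean of $e^W$ on $I$ is at most $e^{2\eta}$. By Jensen's inequality and concavity, $W\le4\eta$.

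Let $\theta\in E$. By the above, the essential limit of $U$ at $\theta$ is $V(\theta)$ from any direction in which $E$ accumulates, and there is at least one such direction. From a gap the limit is $U(\theta)$, by convexity and lower semicontinuity. As $t\downarrow0$, the Poisson formula shows that $U(\theta+it)$ tends to the mean of the two one-sided limits. It also tends to $U(\theta)$, by monotone convergence in \eqref{U}. Hence $U=V$ everywhere on $E$, and $U$ is continuous.

By Lindel\"of's theorem, $\arg\Psi'$ is continuous too. So $\Psi$ is a local $C^1$ diffeomorphism up to the boundary, and the remaining claims follow.
\end{proof}

\subsection{Long optimal sets}

Take any sequence of optimal sets with $x\to+\infty$. It is enough to prove Theorem \ref{thm-} along a subsequence. We omit the index and pass to subsequences freely.

Rescale and move $\Om$ so that its minimal width is $1$ and
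$$
\Om=\{0<z_1<L,\ f^-(z_1)<z_2<f^+(z_1)\}\subset\R\times(0,1).
$$
The function $d=f^+-f^-$ is concave. Its supremum is $1$, because the longest chord in any direction is at least as long as the minimal width.

\begin{lemma}\label{asym}
We have $L\to\infty$, $\la\to\pi^2$, $T/L\to1/12$, and $d(L\,\cdot)\to1$ locally uniformly in $(0,1)$. Also $\int w_1^2=o(L)$ and $\int\varphi_1^2=o(1)$. For any choice of $\mu$ in \eqref{opt}, $\mu_1/\mu_0\to1$. Thus Lemma \ref{C1} applies, with
$$
b\to\frac1{12},\qquad\frac aL\to\frac1{12\pi^2}.
$$
\end{lemma}
\begin{proof}
The inradius is at least $1/3$. So $\la$ is bounded and $L\ge|\Om|\to\infty$. By convexity, $\Om$ contains a rectangle with sides $\sqrt L$ and $1-2/\sqrt L$. Hence $\la\to\pi^2$ and $\int\varphi_1^2\le\la-\pi^2\to0$. On vertical sections we find
$$
T+\int w_1^2=\int(2w-w_2^2)\le\frac1{12}\int_0^Ld^3\le\frac{|\Om|}{12}.
$$
Comparison with rectangles gives $\liminf\la T/|\Om|\ge\pi^2/12$. Therefore $\int w_1^2=o(L)$ and $\int(d-d^3)=o(L)$. By concavity $d(L\,\cdot)\to1$, and so $T/L\to1/12$.

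Horizontal dilations and contractions preserve convexity. Inserting the difference quotients of their gauges in \eqref{opt}, we get $\int_{\partial\Om}G_\mu X\cdot\nu=0$, where $DX=e_1\otimes e_1$. By \eqref{rellich}, this reads
$$
\mu_0\Big(1+\frac2T\int w_1^2\Big)-(2\mu_0-\mu_1)\frac2\la\int\varphi_1^2-\mu_1=0 .
$$
So $\mu_0>0$ and $\mu_1/\mu_0\to1$. We take $G=TG_\mu/\mu_0$.
\end{proof}

Put $\psi=\sqrt a\,\varphi$, so that $G=|\nabla w|^2-|\nabla\psi|^2-b$.

\begin{proposition}\label{bulk}
There are constants $c,C>0$ such that
\begin{equation}\label{small}
|\nabla\psi(z)|^2\le C\,\frac{1+\min(z_1,L-z_1)}L\qquad\text{if }\min(z_1,L-z_1)\le cL .
\end{equation}
For every $\delta>0$, eventually no extreme point satisfies $\delta L\le z_1\le(1-\delta)L$.
\end{proposition}
\begin{proof}
The function $N(s)=2\pi^2\int\psi(s,z_2)^2dz_2$ vanishes at $0$ and $L$, and $L^{-1}\int N\to1/6$. It is log-concave by Pr\'ekopa's theorem. Let $s_*$ be a maximum point. After a reflection, $s_*\ge L/2$.

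\emph{Step 1: decay at the left end.} Here we only use that $s_*/L$ stays away from $0$. From $\Delta\psi^2=2|\nabla\psi|^2-2\la\psi^2$ and Poincar\'e's inequality on sections,
$$
N''\ge-2AN,\qquad A:=\la-\pi^2/d^2 .
$$
The function $A$ is concave. Also $A(s_*)\ge0$, since $N$ is not strictly convex near $s_*$.

Let $s\le s_*/2$ with $A(s)>0$. Then $A\ge A(s)/4$ on $I=[s_*/2,3s_*/4]$. On $I$, the slopes of $f^\pm$ are $O(1/L)$ and $d\to1$. Test $\la$ with $\chi(z_1)\sin(\pi(z_2-f^-)/d)$, where $\chi$ is the first Dirichlet eigenfunction of $I$. This gives $A(s)\le C/L^2$.

By monotonicity, $N\le C$ on $[0,s_*/2]$. So $N+Cs^2/L^2$ is convex there, for a larger $C$, and
\begin{equation}\label{N}
N(s)\le Cs/L\qquad\text{for }s\le s_*/2 .
\end{equation}
Extended by zero, $\psi$ satisfies $-\Delta\psi\le\la\psi$. The local maximum estimate and \eqref{grad} now give \eqref{small} at the left end.

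\emph{Step 2: the limit of $G$.} Let $G^\pm(s)=G(Ls,f^\pm(Ls))$ for $s\in(0,1)$. By Lemma \ref{C1}, $\int_0^1G^\pm=0$. Since $w\le z_2(1-z_2)/2$, estimate \eqref{grad} gives $p\le C$. So $G^\pm$ is bounded in $L^1$. Let $\bar N$ be the weak limit of $N(Ls)\,ds$ in $(0,1)$. We claim that
\begin{equation}\label{limG}
G^\pm\rightharpoonup\tfrac16-\bar N\qquad\text{in }(0,1).
\end{equation}
Take $\chi\in C_c^\infty(0,1)$, evaluated at $z_1/L$. Apply \eqref{rellich} to $X=\chi z_2e_2$ and to $X=\chi(z_2-1)e_2$. Since $f^+\to1$ and $f^-\to0$ on the support, in the limit these fields select the upper and the lower boundary, respectively. The equations give
$$
\int\chi|\nabla w|^2=\int\chi w+o(L),\qquad\int\chi|\nabla\psi|^2=\la\int\chi\psi^2+o(L).
$$
By Lemma \ref{asym}, the volume integrals in \eqref{rellich}, written for $w$ and $\psi$, are therefore $3\int\chi w+o(L)$ and $2\la\int\chi\psi^2+o(L)$. We have $\int w\,dz_2\le1/12$ and $T/L\to1/12$. So the first integral is $\frac L4\int_0^1\chi+o(L)$. As $\frac14-\frac1{12}=\frac16$, this proves \eqref{limG}.

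\emph{Step 3: conclusion.} Put $\zeta(s)=\int_0^s(s-t)G^\pm(t)\,dt$. By Lemma \ref{C1}, $\zeta=\zeta'=0$ at $0$, at $1$, and wherever $(Ls,f^\pm(Ls))$ is extreme. These functions converge uniformly to some $\bar\zeta$ with
$$
\bar\zeta''=\tfrac16-\bar N,\qquad\bar\zeta(0)=\bar\zeta(1)=0 .
$$
By Step 1, $\bar\zeta'(0)=0$ and $\bar N\le Cs$ near $0$.

Suppose that $s_*/L\to1$. Then $\bar N$ is nondecreasing, has mass at most $1/6$, and is not identically $1/6$. So $\bar\zeta(1)=\int_0^1(1-s)(\frac16-\bar N)>0$, which is false. Hence Step 1 also applies at the right end. This completes \eqref{small} and gives $\bar\zeta'(1)=0$.

The measure $\bar N$ is unimodal, possibly with an atom at the mode, and it is small near both ends. So $\bar\zeta$ is convex, then concave, then convex. It is strictly convex near the endpoints, where it vanishes with its derivative. Therefore $\bar\zeta>0$ in $(0,1)$, and the last claim follows from uniform convergence.
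\end{proof}

\subsection{The two ends}

\begin{proof}[Proof of Theorem \ref{thm-}]
\emph{Step 1: a gradient bound.} At extreme points $p^2\ge b$. On each side $p$ is log-concave, being the limit of $w(z-t\nu)/t$. So $p^2\ge b$ on $\partial\Om$. We claim that
\begin{equation}\label{P0}
P_0:=|\nabla w|^2+\tfrac54w\ge b\qquad\text{in }\Om .
\end{equation}
Consider an interior minimum point of $P_0$. If $\nabla w\ne0$ there, then $D^2w$ has eigenvalues $-5/8$ and $-3/8$. So $\Delta P_0=2|D^2w|^2-\frac54=-\frac3{16}$, which is impossible. If $\nabla w=0$, then $w=\max w\ge T/|\Om|$ by log-concavity, and $P_0>b$ by Lemma \ref{asym}. This proves \eqref{P0}.

\emph{Step 2: exactly two sides.} Let $\e$ be a small absolute constant, chosen below. By \eqref{small}, there is $\delta>0$ such that eventually $|\nabla\psi|\le\e$ on $\Om'=\overline\Om\cap\{z_1\le2\delta L\}$. Fix a smooth $\chi\ge0$ with $\chi=0$ on $[0,\delta]$ and $\chi(2\delta)=1$. Put
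$$
P:=|\nabla w|^2-|\nabla\psi|^2+\tfrac32w+\chi(z_1/L).
$$
At extreme points $P=b+\chi$, so $\min_{\Om'}P\le b$. We show that this minimum is attained only at extreme points. Clearly it is not attained on $\{z_1=2\delta L\}$.

At an interior minimum point, $P\le b$ and \eqref{P0} give $w\le4\e^2$ and $|\nabla w|^2\ge b-5\e^2$. Put $\eta=\e|D^2\psi|+1/L$ and $e=\nabla w/|\nabla w|$. The equation $\nabla P=0$ gives $D^2w\,e=-\frac34e+O(\eta)$. Since $\Delta w=-1$, we get $|D^2w|^2=\frac58+O(\eta+\eta^2)$. Hence
$$
\Delta P\le-\tfrac14+C(\eta+\eta^2)-2|D^2\psi|^2+2\la\e^2+C/L^2 ,
$$
where only the terms involving $1/L$ depend on $\chi$. This is negative for small $\e$ and large $L$, a contradiction.

On a smooth part of $\partial\Om$ with curvature $\kappa$, the equations give $w_{\nu\nu}=\kappa p-1$ and $\psi_{\nu\nu}=\kappa|\nabla\psi|$. So
\begin{equation}\label{hopf}
-\partial_\nu P=2\kappa(G+b)-p/2+O(1/L).
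\end{equation}
In the interior of a side this is negative, so the minimum is not attained there.

Thus $P\ge b$ in $\Om'$, and $G>0$ at interior points of sides with $z_1\le\delta L$. Since $\int_\Sigma G=0$, no side is contained in $\{z_1\le\delta L\}$. The same holds at the right end. By Proposition \ref{bulk}, there are exactly two sides. As $\partial\Om$ is $C^1$, the rest of it consists of two arcs of extreme points.

\emph{Step 3: the arcs.} We have $U=V$ on $E$, with $V$ given by \eqref{V}. Since $U$ is bounded near $\R$, elliptic regularity for $\tilde w,\tilde\varphi$ gives $V\in C^{0,\gamma}$ for all $\gamma<1$. If locally $U\in C^{k,\gamma}$ up to $\R$, Schauder estimates give $V\in C^{k+1,\gamma}$. By iteration, the open arcs are $C^\infty$. On them $P$ attains its minimum and $G=0$. So \eqref{hopf} gives $\kappa\ge c>0$. This proves statement 1.

\emph{Step 4: the junctions.} Fix $\Om$ and a junction. We may assume that it corresponds to $\omega=0$ and that $E=(-\infty,0]$ near $0$. The function $U(\tau^2)$ is harmonic in a half-disk in $\{\operatorname{Re}\tau>0\}$, with boundary values $V(\tau^2)$ on the imaginary axis. So it is H\"older continuous with any exponent below $1$. In particular $U\in C^{0,1/4}$, and then $V\in C^{1,1/4}$. Put
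$$
W(\omega)=V(0)+V'(0)\operatorname{Re}\omega-U(\omega).
$$
The boundary values of $W(\tau^2)$ are of class $C^{1,1/4}$. So $W(\tau^2)$ is Lipschitz near $0$, and $U\in C^{0,1/2}$. By Privalov's theorem $\log\Psi'\in C^{0,1/2}$. Hence $\partial\Om$ is $C^{1,1/2}$.

The same boundary values are $O(|\tau|^{5/2})$. Therefore
$$
W(\tau^2)=c_1\operatorname{Re}\tau+c_2\operatorname{Im}\tau^2+O(|\tau|^{5/2}),
$$
and $W(s)=c_1\sqrt s+O(s^{5/4})$ for small $s>0$. To the left of $0$ we have $\pi\,d\mathsf k=\kappa e^Ud\theta\ge c\,d\theta$. So \eqref{U} gives $U'(s)\to-\infty$ as $s\downarrow0$. This forces $c_1>0$. Thus $U$ is not $C^{0,\gamma}$ near $0$ for $1/2<\gamma<1$. By the Kellogg-Warschawski theorem, $\partial\Om$ is not $C^{1,\gamma}$ near the junction. This proves statement 2.

\emph{Step 5: the weak constraint.} The problem with $|\Om|\le1$ amounts to maximizing $K$ on $\{F\le F_0\}$. As $F_0\to\infty$, its maximizers have $K\to\infty$, and hence $F\ge\sqrt K\to\infty$. Each of them is optimal for $L^-$ at its own value of $F$. If $F<F_0$, then \eqref{opt} holds with $\mu=(1,0)$. For large $F_0$ this contradicts Lemma \ref{asym}.
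\end{proof}

\section{Open problems}\label{sec-open}

Theorem \ref{thm+} does not identify the polygons. Their number of sides must diverge near the vertex, because they converge to the disk.
\begin{center}
{\bf Open problem 1:} decide which regular polygons lie on $\Gamma^+$.
\end{center}
The threshold $x_*$ in Theorem \ref{thm-} is not explicit, and we do not describe $\Gamma^-$ below it. Near the vertex we expect smooth strictly convex optimal sets.
\begin{center}
{\bf Open problem 2:} find the first point of $\Gamma^-$ at which sides appear.
\end{center}

\section{Appendix}

\subsection{The second order derivative}

\begin{proof}[Proof of Proposition \ref{second}]
Let $u\in\{w,\varphi\}$, and put $c_w=0$, $c_\varphi=\la$. The form
$$
\mathcal B(\zeta,\zeta')=\int_\Om\nabla\zeta\cdot\nabla\zeta'-c_u\zeta\zeta',\qquad\mathcal B(\zeta):=\mathcal B(\zeta,\zeta),
$$
is nonnegative on $H^1_0(\Om)$, and $\mathcal B(u_2,\cdot)=0$ on $H^1_0(\Om)$. All balls are centered at $\bar z$. By Lemma \ref{ratio}, we can fix $r$ such that
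\begin{equation}\label{local}
u_2\ge u\qquad\text{and}\qquad|\varphi_2^2-v^2w_2^2|\le\e w_2^2\qquad\text{in }\Om\cap B_{6r}.
\end{equation}
We require that $|\Om_t|$, $T(\Om_t)$ and $\la_1(\Om_t)$ have zero derivative at $t=0$. These are three linear conditions on $\xi$. The area is affine in $t$, so it is constant.

\emph{Step 1: a formula for $Q_u$.} Pull back to $\Om$ the functional $\int_{\Om_t}(|\nabla f|^2-2f)$ if $u=w$, or $\int_{\Om_t}(|\nabla f|^2-\la f^2)$ if $u=\varphi$. The zero order term is multiplied by $1+t\xi_2$. The term $|\nabla f|^2$ becomes
$$
|\nabla f|^2+t\big(\xi_2|\nabla f|^2-2f_2\nabla\xi\cdot\nabla f\big)+t^2f_2^2|\nabla\xi|^2+O(t^3)|\nabla f|^2 .
$$
Write the functional as $\mathcal J_0+t\mathcal J_1+t^2\mathcal J_2+\dots$ For $\phi\in C_c^\infty(\Om)$ we have $\int\xi_2\operatorname{div}(\phi\nabla u)=\int\nabla\xi\cdot\partial_2(\phi\nabla u)$. This gives
$$
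\mathcal J_1'(u)\phi=2\int\nabla\xi\cdot(\phi\nabla u_2-u_2\nabla\phi)=-2\mathcal B(u_2\xi,\phi).
$$
Let $u+t\phi+O(t^2)$ be the pulled-back solution, so that $\phi\in H^1_0(\Om)$ is linear in $\xi$. We differentiate its equation, using $\la'=0$. We find that $\zeta=u_2\xi-\phi$ satisfies $\mathcal B(\zeta,\cdot)=0$ on $H_0^1(\Om)$. The coefficient of $t^2$ in the value of the functional is $\mathcal B(\phi)+\mathcal J_1'(u)\phi+\mathcal J_2(u)$. Hence
$$
Q_u=\mathcal E(\zeta)=\min_{u_2\xi+H^1_0(\Om)}\mathcal E,\qquad\mathcal E(\zeta'):=\int u_2^2|\nabla\xi|^2+\mathcal B(\zeta')-\mathcal B(u_2\xi).
$$

\emph{Step 2: a local energy.} Let $\tilde\xi\in\xi+C_c^\infty(\Om\cap B_{6r})$. From $\mathcal B(u_2\tilde\xi)=\int u_2^2|\nabla\tilde\xi|^2+\mathcal B(u_2,u_2\tilde\xi^2)$ we get
$$
\mathcal E(u_2\tilde\xi)=\int u_2^2|\nabla\tilde\xi|^2 .
$$
The functions $u_2\tilde\xi$ are dense in $\mathcal Z=u_2\xi+H^1_0(\Om\cap B_{6r})$. By \eqref{local}, the numbers $E_u=\inf_{\mathcal Z}\mathcal E\ge Q_u$ satisfy
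\begin{equation}\label{EE}
|E_\varphi-v^2E_w|\le\e E_w .
\end{equation}
Moreover, $\int u_2|\tilde\xi|=-\int u\,\partial_2|\tilde\xi|\le\int u_2|\nabla\tilde\xi|$. Therefore
\begin{equation}\label{L1}
\|\zeta'\|_{L^1}^2\le|\Om|\,\mathcal E(\zeta')\qquad\text{for all }\zeta'\in\mathcal Z .
\end{equation}

\emph{Step 3: the error is compact.} Take $\chi\in C_c^\infty(B_{5r})$ with $\chi=1$ on $B_{4r}$. Take a smooth $\eta$ with $\eta=0$ on $B_{2r}$ and $\eta=1$ outside $B_{3r}$. Then $\chi\zeta\in\mathcal Z$ and $\eta\zeta\in H^1_0(\Om\setminus\overline{B_r})$. The equation for $\zeta$ gives
$$
\mathcal E(\chi\zeta)=Q_u+\int\zeta^2|\nabla\chi|^2,\qquad\mathcal B(\eta\zeta)=\int\zeta^2|\nabla\eta|^2 .
$$
The form $\mathcal B$ is coercive on $H^1_0(\Om\setminus\overline{B_r})$. Extended by zero, $|\zeta|$ satisfies $-\Delta|\zeta|\le c_u|\zeta|$ outside $\overline{B_r}$. By the local maximum estimate and \eqref{L1},
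$$
\|\eta\zeta\|_{H^1}^2\le C\|\chi\zeta\|_{L^1}^2\le C\,\mathcal E(\chi\zeta),
$$
with $C$ independent of $\xi$.

Now require, for both choices of $u$, that $\eta\zeta$ be orthogonal to the first $k$ Dirichlet eigenfunctions of $\Om$. For large $k$ we get
$$
\int\zeta^2|\nabla\chi|^2\le C\|\eta\zeta\|_{L^2}^2\le\e\,\mathcal E(\chi\zeta).
$$
Thus $(1-\e)E_u\le(1-\e)\mathcal E(\chi\zeta)\le Q_u\le E_u$. If $\xi\not\equiv0$ on $\partial\Om$, then $w_2\xi$ has nonzero trace, so $Q_w>0$ by \eqref{L1}. Together with \eqref{EE}, this gives the claim after changing $\e$.
\end{proof}

\subsection{The comparison sets}

\begin{proof}[Proof of Lemma \ref{compare}]
We pass from the disk to the equilateral triangle through the level sets of the torsion function of the triangle. We then continue with isosceles triangles. Along this path $F$ is continuous and goes from $1$ to $+\infty$. So it is enough to show that each of these sets violates \eqref{bad}. Put $\Pi=\la T/|\Om|$, so that $S/K=(j^2/8\Pi)^2$.

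\emph{Step 1: level sets.} In polar coordinates, let $\mathcal P=3r^2-2r^3\cos3\vartheta$. The polynomial $1-\mathcal P$ is a product of three affine functions, which define an equilateral triangle of area $3\sqrt3/4$. For $0<k\le1$, the part $\Om_k$ of this triangle where $\mathcal P<k$ is convex. Its torsion function is $(k-\mathcal P)/12$.

Apply Lagrange inversion to $r=\sqrt{\mathcal P/3}\,(1-\frac23r\cos3\vartheta)^{-1/2}$. It shows that $3r^2/\mathcal P$ is a power series in $\sqrt{\mathcal P}\cos3\vartheta$ with nonnegative coefficients and constant term $1$. By Pringsheim's theorem it converges for $\mathcal P<1$. Integrating in $\vartheta$, we obtain for $0<\tau\le1$
$$
|\Om_{k\tau}|=\frac{\pi k}3m(\tau),\qquad m(\tau)=\tau+\sum_{i\ge1}a_i\tau^{i+1},
$$
where the $a_i\ge0$ are nondecreasing in $k$. Put
$$
A=\sum a_i,\qquad B=\sum\frac{2a_i}{i+2},\qquad\Theta=A-B=\sum\frac{i\,a_i}{i+2}.
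$$
Then $0<A\le\frac{9\sqrt3}{4\pi}-1<\frac14$ and $A\le3\Theta$. We have $|\Om_k|=\frac{\pi k}3(1+A)$ and $T=\frac{\pi k^2}{72}(1+B)$. Hence
\begin{equation}\label{Sk}
S-1=A+\frac{1+A}{1+B}\,\Theta\le4.25\,\Theta .
\end{equation}

To bound $\la$, regard $t_0,M_0,\beta$ of \S\ref{sub-KR} as functions of $s=\sigma\tau$. We use the test function $f(\mathcal P/k)$, where $f(\tau)=t_0(\sigma\tau)$. The coarea formula and an integration by parts give
$$
\la\le\frac{12}k\,\frac{\int_0^1f'^2m}{\int_0^1f^2m'}=\frac{12}k\Big(\sigma+\frac{\int_0^1m\gamma}{\int_0^1f^2m'}\Big),\qquad\gamma:=\sigma^2(M_0^2-2M_0t_0).
$$
Here $\int f^2m'\ge\int f^2=1/\sigma$. Also $d\gamma/ds=2\sigma^2M_0^2(1-s\beta^2)>0$, since $s\beta^2\le1/\sigma$. Therefore
$$
I_i:=(i+2)\int_0^1\tau^{i+1}\gamma\,d\tau=\gamma|_{\tau=1}-\int_0^1\tau^{i+2}\,d\gamma
$$
is concave in $i$. The case of the disk gives $I_0=0$. Thus $I_i\le iI_1$ and $\int m\gamma\le I_1\Theta$.

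Put $\Phi=sM_0$. By \eqref{disk}, the function $s^2t_0^2+s\Phi^2-2s\Phi t_0+\Phi^2$ is a primitive of $3\Phi^2$. So $\int_0^\sigma\Phi^2=(\sigma+1)/3$, and
$$
I_1=\frac3\sigma\Big(2\int_0^\sigma\Phi^2-\sigma\Big)=\frac8{j^2}-1\in(0,0.39).
$$
We conclude that $8\Pi/j^2\le\frac{1+B}{1+A}(1+0.39\,\Theta)$. With \eqref{Sk} and $\delta_0<0.19$, this gives
$$
\frac SK-1\ge\log\frac SK\ge2\Big(\frac1{1+A}-0.39\Big)\Theta\ge0.82\,\Theta>\delta_0(S-1).
$$
So $\Om_k$ violates the second inequality in \eqref{bad}.

\emph{Step 2: triangles.} Consider an isosceles triangle with apex angle $2\alpha\le\pi/3$ and inradius $\rho$. We show that $\Pi<1/\sqrt2$, so that the first inequality in \eqref{bad} fails.

Cut the triangle into six right triangles meeting at the incenter. In suitable coordinates, each of them is $\{0<z_2<\rho,\ 0<z_1<z_2\cot\vartheta\}$, where $2\vartheta$ is an angle of the triangle. On this piece consider the field
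$$
X=(1-t)\,(0,z_2-z_1\tan\vartheta)+\tfrac t2\,z,\qquad t=\sin^2\vartheta .
$$
It has divergence $1$ and is tangent to the cuts. Hence $T\le\int|X|^2$. The mean of $|X|^2$ on the piece is
$$
\rho^2\Big(\frac16-\frac t{12}+\frac{t^2}{24\sin^2\vartheta}\Big)=\frac{\rho^2}6\Big(1-\frac{\sin^2\vartheta}4\Big).
$$
The area of the piece is proportional to $\cot\vartheta$. Over the three half-angles, we have $\sum\sin\vartheta\cos\vartheta/\sum\cot\vartheta=2\prod\sin\vartheta=\sin\alpha(1-\sin\alpha)$. Therefore
$$
\Pi\le\frac{\la\rho^2}6\Big(1-\frac{\sin\alpha(1-\sin\alpha)}4\Big).
$$

If $\sin\alpha\ge1/6$, we use Siudeja's inequality \cite{Si}. It states that $\la\le\pi^2|\partial\Om|^2/(9|\Om|^2)=4\pi^2/(9\rho^2)$ for every triangle. Then $\Pi\le\frac{2\pi^2}{27}\cdot\frac{139}{144}<0.706<1/\sqrt2$.

If $\sin\alpha\le1/6$, take the height to be $1$ and put $\ell=\pi/(2\alpha)>9$. Then $\rho\le\alpha/(1+\alpha)$. The inscribed sector and Chambers' bound \cite{Ch} give
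$$
\sqrt\la\le j_{\ell,1}\le\sqrt{\ell+1}\,(\sqrt{\ell+2}+1)\le\ell+\tfrac32+\sqrt{\ell+1}.
$$
So $\rho\sqrt\la\le\frac\pi2(1+\sqrt{10}/10.5)<2.05$, and $\Pi<0.701<1/\sqrt2$.
\end{proof}

\end{document}
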